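\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Tb}{\overline{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Hel}{Hel}

\title{On the Optimal Rate of Consistency of the $k$-means++ Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K{\l}opotek showed that the expected cost of $k$-means++ on a sample converges to
its population value, for fixed $k$ and under a finite moment of order $2k+2$.
We prove that a finite second moment suffices, uniformly in $k$ and in any
complete separable metric space. We then determine the rate. Under a moment of
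order $p\in(2,\infty]$, choosing the seeds from a sample of size $m$ changes the
expected population cost, before or after any number of Lloyd iterations on the
population, by at most a constant times
$\max\{(k^{3/2}/m)^{1-2/p},\,k/m^{1-2/p}\}$, in every dimension. For the algorithm
with Lloyd iterations this bound is optimal in $k$, $m$ and $p$, up to an absolute
constant. The critical sample size is thus $k^{3/2}$ for $p\ge6$ and $k^{p/(p-2)}$
for $2<p\le6$.
\end{abstract}

\section{Introduction}

An algorithm that is too expensive for a large data set is often run on a random
sample, in the hope that it will do there what it would have done on all the data.
We examine this hope for $k$-means++. The algorithm seeks centres
$M=(\mu_1,\dots,\mu_k)$ with a small value of the cost function
\begin{equation}\label{eq:cost}
J(M,Q)=\int D(x,M)^2\,Q(dx),\qquad D(x,M)=\min_{j} d(x,\mu_j),
\end{equation}
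where $Q$ is the distribution of the data and $d$ is the distance. It first draws
the centres one at a time, each with probability proportional to its squared
distance from those drawn before. This stage is called \emph{seeding}. It then
improves them by Lloyd iterations \cite{AV07}.

K{\l}opotek \cite{Klo} showed that the expected seeding cost on a sample converges
to the expected seeding cost on the population. His theorem asks for more and more
moments as $k$ grows, it leaves out the Lloyd iterations, and it does not say how
large the sample has to be. In this paper we address these three points.

One might expect that for bounded data a sample much larger than $k$ is always
enough. It is not. Seeding uses up the distant points of a sample faster than the
near ones, so each draw is biased by about $k/m$. Over $k$ draws the bias adds up
to $k^2/m$ centres, which exceeds the random fluctuation $\sqrt k$ when
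$m\ll k^{3/2}$. We show that Lloyd iterations can turn this bias into a constant
loss in cost, and that no bounded population is worse, however irregular its
geometry. With fewer than six moments, the rare distant points that the sample
misses become the larger source of error.

\section{Previous work}

Arthur and Vassilvitskii \cite{AV07} proved that on a finite Euclidean data set
the expected seeding cost is at most $8(\ln k+2)$ times the optimal cost. The
factor was lowered to $5(\ln k+2)$ in \cite{MRS20}. The recent preprint
\cite{Red26} determines the best factor, which is at most $2\ln k+4$. Pollard
\cite{Pol81} proved strong consistency of the exact minimiser of the cost. For
$k$-means++ the result that we improve is the following, with the assumptions as in
the arXiv version of \cite{Klo}.

\begin{theorem}[\cite{Klo}]\label{th:old}
Fix $k$. Let $P$ be a distribution on a Euclidean space that gives positive mass to
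many more than $k$ disjoint balls, and let $\int\|x\|^{2k+2}P(dx)<\infty$. Then the
expected seeding cost on a sample of size $m$ converges almost surely to the
expected seeding cost on $P$. Hence the latter is at most $8(\ln k+2)$ times the
optimal cost for $P$.
\end{theorem}

The finite-sample results known to us answer other questions. Uniform deviation
bounds, such as those of Telgarsky and Dasgupta \cite{TD13}, and coresets by
uniform sampling, such as those of Carmel and Krauthgamer \cite{CK26}, compare
the sample and population costs of \emph{given} centres. They do not compare the
centres that the algorithm chooses. Bachem et al.\ \cite{BLHK16} and Chatziafratis
et al.\ \cite{CKLV} do approximate the law of the centres, but by a different
algorithm, a Markov chain that reads fresh points for every centre. Their bounds
grow with the largest ratio $D(x,M)^2/J(M,P)$, which no moment of $P$ controls.
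Yoshida and Ito \cite{YI22} showed that deleting one random point out of $m$
changes the law of the seeds by $O(k/m)$ in total variation. This does not give a
rate of convergence, since the sum over $m$ diverges, but we use their idea in
Section~\ref{sec:insample}.

We also borrow some standard tools. Exponential clocks are a classical device for
weighted sampling without replacement. See Pitman and Tran \cite{PT15} for fixed
i.i.d.\ weights and \cite{MRS20} for $k$-means++ on a fixed data set. Summing
conditional Hellinger distances is a classical way to compare two processes
\cite{JS03}. The use of the Wasserstein distance for $k$-means goes back to Pollard
\cite{Pol82}. The difficulty here is that the weights change after every draw and
their total $J(M,P)$ has no positive lower bound.

\section{Behaviour of $k$-means++ for growing samples}

\subsection{Notation and assumptions}

Let $P$ be a Borel probability distribution on a complete separable metric space
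$(\X,d)$. For $2\le p\le\infty$ put
$\sigma_p=\inf_{o\in\X}\|d(\cdot,o)\|_{L^p(P)}$. Our only standing assumption is
$\sigma_2<\infty$. Let $X_1,X_2,\dots$ be independent with law $P$, and let $P_m$ be
the empirical distribution of $X_1,\dots,X_m$. The letters $C$ and $c$ denote
positive absolute constants, which may change from line to line. In particular they
do not depend on $p$. We read $1/\infty$ as $0$.

Write $M_j=(\mu_1,\dots,\mu_j)$. Seeding on a distribution $Q$ draws $\mu_1$ from
$Q$, and then draws $\mu_{j+1}$ from
\[
D(x,M_j)^2\,Q(dx)\big/J(M_j,Q).
\]
If $J(M_j,Q)=0$, it makes no draw and sets $\mu_{j+1}=\mu_j$. Let $\Phi_k(Q)$ be the
expected value of $J(M_k,Q)$. Note that $J(M_j,Q)$ does not increase with $j$, and
that $\Phi_k(P)\le\Phi_1(P)\le4\sigma_2^2$.

As in \cite{Klo}, $T_k$ is the law of $M_k$ for seeding on $P$, and $T_{m,k}$ is its
law for seeding on $P_m$, given the sample. The law of the seeds when the sample is
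also random is $\Tb_{m,k}=\E\,T_{m,k}$.

Call a measurable function $f$ on $\X^k$ \emph{admissible} if $0\le f(M)\le J(M,P)$
for all $M$. The cost after any post-processing that does not increase $J(\cdot,P)$
is admissible. The main example lives in a Euclidean space. A \emph{Lloyd iteration
on $P$} assigns each point to its nearest centre, with ties going to the lowest
index, and then moves each centre whose cluster has positive mass to the $P$-mean of
that cluster. Let $L_\ell(M)$ be the cost after $\ell$ iterations started from $M$,
and let $L_\infty=\lim_\ell L_\ell$. These functions are admissible. They describe
the practice of seeding on a subsample and refining on the whole data set.

For every admissible $f$ we have
\begin{equation}\label{eq:Delta}
\Big|\int f\,d\Tb_{m,k}-\int f\,dT_k\Big|\le
\Delta_{m,k}(P):=\int J(M,P)\,\big|\Tb_{m,k}-T_k\big|(dM).
\end{equation}

\subsection{Main results}

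Our first result removes the additional assumptions of Theorem~\ref{th:old}.

\begin{theorem}\label{th:as}
If $\sigma_2<\infty$, then almost surely
\[
\sup_{k\ge1}|\Phi_k(P_m)-\Phi_k(P)|\longrightarrow0\qquad(m\to\infty).
\]
Moreover, for any fixed sequence of admissible functions $f_k$ on $\X^k$, almost
surely $\sup_k|\int f_k\,dT_{m,k}-\int f_k\,dT_k|\to0$.
\end{theorem}

The moment assumption cannot be weakened: if $\sigma_2=\infty$, every cost is
infinite and seeding on $P$ is undefined. Our principal results are the next two
theorems. Put
\[
r_p(k,m)=\min\Big\{1,\ \max\Big\{\Big(\frac{k^{3/2}}m\Big)^{1-2/p},\
\frac{k}{m^{1-2/p}}\Big\}\Big\}.
\]
The first term of the maximum is the larger one for $p\ge6$, and the second for
$p\le6$.

\begin{theorem}\label{th:upper}
For all $\X$ and $P$, all $p\in[2,\infty]$ and all $k,m\ge1$,
\[
\Delta_{m,k}(P)\le C\,\sigma_p^2\,r_p(k,m).
\]
\end{theorem}

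\begin{theorem}\label{th:lower}
There is an absolute constant $k_0$ with the following property. For all
$p\in[2,\infty]$, $k\ge k_0$ and $m\ge8k$ there is a finitely supported $P$ in a
Euclidean space, with $\sigma_p>0$, such that
\[
\int L_\ell\,d\Tb_{m,k}-\int L_\ell\,dT_k\ \ge\ c\,\sigma_p^2\,r_p(k,m)
\qquad\text{for all }2\le\ell\le\infty.
\]
Furthermore, for all $k\ge2$ and $m\ge8k$, the supremum of
$\Delta_{m,k}(P)/\sigma_p^2$ over Euclidean $P$ lies between $c\,r_p(k,m)$ and
$C\,r_p(k,m)$.
\end{theorem}

So for $p>2$, $k\ge k_0$ and small $\epsilon$, the sample size from which on
subsampled seeding is sure to change the expected final cost by at most
$\epsilon\sigma_p^2$ is
\[
\max\{k^{3/2},\,k^{p/(p-2)}\}\;\epsilon^{-p/(p-2)},
\]
up to factors depending only on $p$. For bounded data it is $k^{3/2}/\epsilon$.

Finally we return to the quantity in Theorem~\ref{th:old}, where the cost too is
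measured on the sample.

\begin{theorem}\label{th:insample}
For all $p\in[2,\infty]$ and $k,m\ge1$,
\[
|\E\,\Phi_k(P_m)-\Phi_k(P)|\le C\,\sigma_p^2\,r_p(k,m).
\]
If $P$ has bounded support, then also $\Var\Phi_k(P_m)\le C\sigma_\infty^4k/m$, and
hence
\[
\big(\E\,|\Phi_k(P_m)-\Phi_k(P)|^2\big)^{1/2}\le
C\sigma_\infty^2\Big(\sqrt{\frac km}+\frac{k^{3/2}}m\Big).
\]
\end{theorem}

We prove the theorems in this order.

\subsection{Consistency under a second moment}

\begin{proof}[Proof of Theorem~\ref{th:as}]
Let $w_m$ be the quadratic Wasserstein distance between $P_m$ and $P$. Almost
surely $P_m\to P$ weakly (Varadarajan's theorem), and the second moments about a
fixed point converge. Together these two properties are equivalent to $w_m\to0$
\cite[Theorem~6.9]{Vil09}. Since $D(\cdot,M)$ is $1$-Lipschitz,
\begin{equation}\label{eq:wass}
\big|J(M,P_m)^{1/2}-J(M,P)^{1/2}\big|\le w_m\qquad\text{for every finite }M.
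\end{equation}

Fix $k$ and $\varepsilon>0$, and let
$\mathbf M_\varepsilon=\{M\in\X^k:J(M,P)>\varepsilon\}$. On this set $T_k$ has the
density
\[
\pi(M)=\prod_{j=1}^{k-1}\frac{D(\mu_{j+1},M_j)^2}{J(M_j,P)}
\]
with respect to $P^k$. All the denominators exceed $\varepsilon$. By
\eqref{eq:wass}, $T_{m,k}$ therefore has the density $(1+o(1))\pi$ with respect to
$P_m^k$, uniformly on $\mathbf M_\varepsilon$.

The function $F=f_k\pi\one_{\mathbf M_\varepsilon}$ has $P^k$-integral at most
$\Phi_k(P)$, and it vanishes when two of its arguments coincide. Hence
$\int F\,dP_m^k$ is $m(m-1)\cdots(m-k+1)/m^k$ times the average of $F$ over the
$k$-tuples of sample points with distinct indices. The strong law for $U$-statistics
\cite{Hoe61} says that for integrable $F$ this average tends to $\int F\,dP^k$ almost
surely. Outside $\mathbf M_\varepsilon$ we have $f_k\le\varepsilon$. Letting
$\varepsilon\to0$ along a sequence, we obtain
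\begin{equation}\label{eq:fixedk}
\int f_k\,dT_{m,k}\longrightarrow\int f_k\,dT_k\quad\text{almost surely, for each }k.
\end{equation}

Next we show that $\Phi_k(P)\to0$ as $k\to\infty$. Take $x$ in the support of $P$
and $s>0$, and let $U$ be the open ball of radius $s$ about $x$. As long as
$D(x,M_j)\ge2s$, the next centre falls in $U$ with probability at least
$s^2P(U)/J(M_1,P)>0$. Thus $D(x,M_j)\to0$ almost surely. The claim follows by
dominated convergence, with majorant $d(x,\mu_1)^2$.

For all $k\ge k_1$ we have $\int f_k\,dT_k\le\Phi_{k_1}(P)$ and
$\int f_k\,dT_{m,k}\le\int J(M,P)\,T_{m,k_1}(dM)$. By \eqref{eq:fixedk} the last
integral tends to $\Phi_{k_1}(P)$, which is small for large $k_1$. So the convergence
in \eqref{eq:fixedk} is uniform in $k$. Finally, by \eqref{eq:wass} and Minkowski's
inequality, the square roots of $\Phi_k(P_m)$ and of $\int J(M,P)\,T_{m,k}(dM)$
differ by at most $w_m$ for every $k$. Taking $f_k=J(\cdot,P)$ gives the first
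assertion.
\end{proof}

\subsection{The upper bound}

We now prove Theorem~\ref{th:upper}, assuming $\sigma_p<\infty$.

\paragraph{Normalisation.}
The first centre has law $P$ under both $T_k$ and $\Tb_{m,k}$, and we condition on
it throughout. In the sample run we may assume by symmetry that $\mu_1=X_1$, so that
$X_2,\dots,X_m$ are still independent with law $P$. Put $q=p/2$ and
$W(x)=d(x,\mu_1)^2$. Since $W(x)\le2d(x,o)^2+2d(\mu_1,o)^2$ for every $o$, the mean of
$\|W\|_{L^q(P)}$ over $\mu_1$ is at most $4\sigma_p^2$. It therefore suffices to bound
the conditional version of $\Delta_{m,k}$ by $C\|W\|_{L^q(P)}\,r_p(k,m)$.

If this norm is zero there is nothing to prove. Otherwise rescale the metric so that
$\|W\|_{L^q(P)}=1$. Write
\[
D_j=D(\cdot,M_j),\qquad J_j=J(M_j,P),\qquad K_j(dx)=D_j(x)^2P(dx)/J_j,
\]
where $K_j$ is the point mass at $\mu_j$ if $J_j=0$. Thus $J_j$ is the
\emph{population} cost in both runs, and $K_j$ is the law of the next population draw.
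We have $D_j^2\le W$ and $J_j\le1$. The quantity to be bounded is at most $2$, so we
may assume $r_p(k,m)\le1/2$. This implies $q>1$ and $k\le m/2$. Set
\[
R=m^{1/q},\qquad \cN=\{x:W(x)\le R\},\qquad \varepsilon=24\,r_p(k,m).
\]
Then
\begin{equation}\label{eq:param}
\varepsilon\ge\frac{24kR}m,\qquad
\varepsilon\ge\Big(\frac{k^{3/2}}m\Big)^{1-1/q},\qquad
\tau:=\int_{\cN^c}W\,dP\le\frac Rm .
\end{equation}
Indeed $\tau\le R^{1-q}=R/m$ for finite $q$, and $\tau=0$ for $q=\infty$. If $J_j>0$,
then $K_j(\cN^c)\le\tau/J_j$. In particular $K_j(\cN)\ge1/2$ when $J_j>\varepsilon$.

\paragraph{Clocks.}
Let $E_2,\dots,E_m$ be independent standard exponential variables, independent of the
sample. We run the seeding in continuous time, choosing $\mu_j$ at time $t_j$, with
$t_1=0$. Put $\Lambda_0=0$ and
\[
\Lambda_s(x)=\Lambda_{t_j}(x)+(s-t_j)D_j(x)^2\qquad(t_j\le s\le t_{j+1}).
\]
The point $X_i$ is chosen when $\Lambda_s(X_i)$ reaches $E_i$. If no further point is
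ever chosen, the remaining times are infinite and the last centre is repeated. Given
the sample, the lack of memory of the exponential law shows that this is exactly
seeding on $P_m$. Clearly $0\le\Lambda_s\le sW$.

Let $\cH_j$ be the history consisting of the first $j$ centres, their indices and
their times. It does not include the other sample points.

\begin{lemma}\label{lem:clock}
Given $\cH_j$ with $t_j<\infty$, the hazard rate of $t_{j+1}$ at $s>t_j$ is at least
$(m-j)\int D_j^2e^{-\Lambda_s}dP$. Given also $t_{j+1}=s<\infty$, the law of
$\mu_{j+1}$ is proportional to $e^{-\Lambda_s}K_j$.
\end{lemma}

\begin{proof}
Fix indices $i_2,\dots,i_j$ and condition on their pairs $(X_i,E_i)$. Running the
process on these pairs alone determines times and a function $\Lambda_{t_j}$. The full
process begins with $i_2,\dots,i_j$ exactly when the restricted one does and
$E_i>\Lambda_{t_j}(X_i)$ for each of the other $m-j$ indices. So given $\cH_j$ the other
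pairs are independent, each conditioned only on this inequality. With
$Z(s)=\int e^{-\Lambda_s}dP$ it follows that
$\Pr(t_{j+1}>s\mid\cH_j)=(Z(s)/Z(t_j))^{m-j}$ and
\[
\Pr(t_{j+1}\in ds,\ \mu_{j+1}\in dx\mid\cH_j)
=(m-j)\frac{Z(s)^{m-j-1}}{Z(t_j)^{m-j}}\,D_j(x)^2e^{-\Lambda_s(x)}P(dx)\,ds .
\]
Both claims follow, since $Z(s)\le1$.
\end{proof}

Thus the elapsed time governs the bias of a draw. The next lemma shows that much time
can elapse only when the cost is already small. For $1\le j<k$ define the events
\[
\cG_j=\{J_j>\varepsilon,\ t_{j+1}<1/R\},\qquad
\cB_j=\{J_j>\varepsilon,\ t_{j+1}\ge1/R\}.
\]
The norms $\|\cdot\|_2$ and $\|\cdot\|_4$ below are over the sample and the clocks.

\begin{lemma}\label{lem:time}
$\|J_jt_{j+1}\one_{\cG_j}\|_4\le Ck/m$ and $\|J_j\one_{\cB_j}\|_4\le CR/m$.
\end{lemma}

\begin{proof}
If $J_i>\varepsilon$ and $s\le1/R$, then by Lemma~\ref{lem:clock} the hazard rate of
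$t_{i+1}$ is at least $\frac m2e^{-1}J_iK_i(\cN)\ge mJ_i/12$. Put $u_i=\min(t_i,1/R)$.
Since the costs do not increase,
\[
\xi:=\frac m{24}J_ju_{j+1}\one_{\{J_j>\varepsilon\}}
\le\sum_{i=1}^j\frac m{24}J_i(u_{i+1}-u_i)\one_{\{J_i>\varepsilon\}} .
\]
Given $\cH_i$, the $i$-th summand is stochastically at most half of a standard
exponential variable. Hence $\E e^\xi\le2^k$, and $\Pr(\xi>k+y)\le(2/e)^ke^{-y}$ for
$y\ge0$. This gives $\|\xi\one_{\{\xi>k\}}\|_4\le C$ and $\|\xi\|_4\le Ck$. On $\cG_j$ we
have $J_jt_{j+1}=24\xi/m$. On $\cB_j$ we have $J_j=24R\xi/m$, and $\xi>k$ by
\eqref{eq:param}.
\end{proof}

\paragraph{One draw.}
Let $Q_j$ be the law of $\mu_{j+1}$ in the sample run, given $\cH_j$ and $t_{j+1}$. We
treat its bias on $\cN$ in Hellinger distance and its bias outside $\cN$ in total
variation. To separate the two, define a probability measure $\widetilde K_j$ by
\[
\widetilde K_j\propto\big(\one_\cN+e^{-\Lambda_{t_{j+1}}}\one_{\cN^c}\big)K_j
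\quad\text{on }\cG_j,\qquad \widetilde K_j=K_j\quad\text{otherwise}.
\]
The normalising constant lies in $[1/2,1]$, so
\begin{equation}\label{eq:sandwich}
\one_\cN K_j\le\one_\cN\widetilde K_j\le2K_j .
\end{equation}
Write $\Hel^2(\alpha,\gamma)=\int(\sqrt{d\alpha}-\sqrt{d\gamma})^2\le2$, and put
$\varphi_j=J_j^2\one_{\{J_j>\varepsilon\}}$.

\begin{lemma}\label{lem:step}
$\|\varphi_j\Hel^2(Q_j,\widetilde K_j)\|_2\le C\varepsilon^2/k$.
\end{lemma}

\begin{proof}
We first claim that $J_j>\varepsilon$ implies
\begin{equation}\label{eq:W2}
\int_\cN W^2dK_j\le\varepsilon^2m^2/k^3 .
\end{equation}
For $q=\infty$ the left side is at most $1$, and the claim follows from
\eqref{eq:param}. For finite $q$ we have
$\int W^{q-1}dK_j\le\int W^qdP/J_j\le1/\varepsilon$. If $q\ge3$, Jensen's inequality
bounds the left side of \eqref{eq:W2} by $\varepsilon^{-2/(q-1)}$. This suffices,
because $\varepsilon^{2q/(q-1)}\ge k^3/m^2$ by \eqref{eq:param}. If $q<3$, the left
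side is at most $R^{3-q}/\varepsilon=R^3/(m\varepsilon)$. This suffices, because
$R\le\varepsilon m/k$.

On $\cG_j$, Lemma~\ref{lem:clock} gives $Q_j\propto g^2\widetilde K_j$ with
$g=\exp(-\frac12\Lambda_{t_{j+1}}\one_\cN)$. With norms in $L^2(\widetilde K_j)$,
\[
\Hel(Q_j,\widetilde K_j)=\Big\|\frac g{\|g\|}-1\Big\|\le2\|g-1\|
\le t_{j+1}\|W\one_\cN\| .
\]
By \eqref{eq:sandwich} and \eqref{eq:W2} we conclude that
\[
\varphi_j\Hel^2(Q_j,\widetilde K_j)\le
\frac{2\varepsilon^2m^2}{k^3}(J_jt_{j+1})^2\one_{\cG_j}+2J_j^2\one_{\cB_j}.
\]
Now apply Lemma~\ref{lem:time} and $R/m\le\varepsilon/k$.
\end{proof}

\paragraph{All the draws.}
We compare three laws of $M_j$. Let $\alpha_j$ be its law in the sample run, which has
the transition kernels $\E[Q_j\mid M_j]$. Let $\gamma_j$ be its law in the population
run, which has the kernels $K_j$. Let $\widetilde\gamma_j$ be the law generated by the
kernels $\E[\widetilde K_j\mid M_j]$. By \eqref{eq:sandwich} the last kernels dominate
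$\one_\cN K_j$. We make this true for every $M_j$ by setting them equal to $K_j$ on an
$\alpha_j$-null set.

Let $\eta_j(M_j)$ be the squared Hellinger distance between $\E[Q_j\mid M_j]$ and
$\E[\widetilde K_j\mid M_j]$. The function $\Hel^2$ is jointly convex, and $\varphi_j$
depends only on $M_j$. So Jensen's inequality and Lemma~\ref{lem:step} give
$\|\varphi_j\eta_j\|_{L^2(\alpha_j)}\le C\varepsilon^2/k$. Consider the weighted
Hellinger distances
\[
H_j=\int\varphi_j\big(\sqrt{d\alpha_j}-\sqrt{d\widetilde\gamma_j}\big)^2,\qquad H_1=0 .
\]
In $H_{j+1}$ use $\varphi_{j+1}\le\varphi_j$, expand the square and integrate out
$\mu_{j+1}$. With the Cauchy--Schwarz inequality this gives
\[
H_{j+1}\le H_j+\int\varphi_j\eta_j\sqrt{d\alpha_j\,d\widetilde\gamma_j}
\le H_j+\|\varphi_j\eta_j\|_{L^2(\alpha_j)} .
\]
Hence $H_k\le C\varepsilon^2$. Since $J_k\le\varepsilon+\sqrt{\varphi_k}$, another use of
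Cauchy--Schwarz yields
\begin{equation}\label{eq:first}
\int J_k\,d|\alpha_k-\widetilde\gamma_k|\le2\varepsilon+2\sqrt{H_k}\le C\varepsilon .
\end{equation}

Finally, couple the runs with laws $\widetilde\gamma_k$ and $\gamma_k$, maximally at
each step for as long as they agree. From a common $M_j$ with $J_j>0$ they separate with
probability at most $K_j(\cN^c)\le\tau/J_j$. After a separation at $M_j$ both final
costs are at most $J_j$. Therefore
\begin{equation}\label{eq:second}
\int J_k\,d|\widetilde\gamma_k-\gamma_k|\le2k\tau\le\varepsilon .
\end{equation}
Adding \eqref{eq:first} and \eqref{eq:second} proves Theorem~\ref{th:upper}.\qed

\subsection{The lower bound}\label{sec:lower}

To prove Theorem~\ref{th:lower} we build a population on which Lloyd iterations reach a
better clustering exactly when enough seeds fall in a certain set.

\paragraph{The population.}
The parameters are $\delta\in(0,1/4]$, $\beta\in(0,1]$, $Y\ge4$ and an integer
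$\nu\ge0$, subject to $\beta Y\le50$ and $m\delta\ge2k$. A large integer $n$ is chosen
last. The symbols $o(1)$ and $O(n^{-2})$ refer to $n\to\infty$ with everything else
fixed. Define $h>0$ by
\[
h^2=\frac{9+\beta^2Y/n}{(2+\beta)^2}+\frac{18\beta(\nu+1/2)}{(2+\beta)^3\,n},
\]
so that $1\le h\le2$ for large $n$. Let $e_0,e_1,\dots,e_{n^2+n}$ be orthonormal. The
distribution $P$ consists of
\begin{itemize}
\item the point $z_1=0$, with mass $\delta$;
\item the point $z_2=he_0$, with mass $1-(2+\beta)\delta\ge1/4$;
\item the set $A=\{-3e_0+4e_i:1\le i\le n^2\}$, with mass $\delta$ spread evenly;
\item the set $B=\{\sqrt Ye_i:n^2<i\le n^2+n\}$, with mass $\beta\delta$ spread evenly.
\end{itemize}
Two facts will be used. First, $z_1$ is the unique nearest neighbour in the support of
every point of $A\cup B$. Indeed, the squared distances to $z_1$, to $z_2$, to the
(other) points of $A$ and to the (other) points of $B$ are
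\begin{equation}\label{eq:dist}
\begin{array}{lllll}
25,&(3+h)^2+16,&32,&25+Y&\quad\text{for a point of }A,\\
Y,&Y+h^2,&Y+25,&2Y&\quad\text{for a point of }B.
\end{array}
\end{equation}
Second, $J(\{z_2\},P)\le100\delta$. After one Lloyd iteration the cost is at most the
variance of $P$, so $L_\ell\le100\delta$ for every start and every $\ell\ge1$.

Call $M$ \emph{regular} if it consists of $z_1$, $z_2$ and $k-2$ distinct points of
$A\cup B$. Let $N=N(M)$ be the number of centres in $B$. Put
$L^*=\delta\,(25+\beta Y-9/(2+\beta))$, which lies in $[20\delta,100\delta]$.

\begin{lemma}\label{lem:lloyd}
Uniformly over regular $M$ and $2\le\ell\le\infty$, we have $L_\ell(M)=L^*+o(1)$ if
$N\le\nu$, and $L_\ell(M)\le L^*-\delta/4+o(1)$ if $N>\nu$.
\end{lemma}

\begin{proof}
By \eqref{eq:dist}, the first iteration assigns all unchosen points to $z_1$. The other
clusters are single points, and their centres stay in place. The centre $z_1$ moves to
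a mean $v$ with $e_0$-coordinate $-3/(2+\beta)+o(1)$ and with all other coordinates
nonnegative. Putting $a=(k-2-N)/n^2$ and $b=N/n$, we compute
\begin{align*}
\|v\|^2&=\frac{9(1-a)^2+16(1-a)/n^2+\beta^2Y(1-b)/n}{(2+\beta-a-\beta b)^2}\\
&=h^2+\frac{18\beta(N-\nu-1/2)}{(2+\beta)^3\,n}+O(n^{-2}).
\end{align*}
So for large $n$ we have $\|v\|<h$ if $N\le\nu$, and $\|v\|>h$ if $N>\nu$. The cost of
this partition about its means is $L^*+o(1)$.

In the second iteration the unchosen points of $A$ stay with $v$, since their squared
distance to $v$ is at most $20+o(1)$.

Suppose that $N\le\nu$. Then $\|v\|^2<\min\{h^2,25,Y\}$, so $z_1$ stays with $v$. So
does every unchosen $x\in B$, by \eqref{eq:dist} and $\|x-v\|^2\le Y+\|v\|^2$. The
partition is unchanged, and the iterations have stopped.

Suppose that $N>\nu$. Then $z_1$ passes to $z_2$. The cluster of $v$ now consists of the
unchosen points of $A$ and possibly some points of $B$. Its mass is at least
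$\delta-o(1)$, and its mean has $e_0$-coordinate at most $-3/(1+\beta)+o(1)$. Hence $v$
moves by at least $\frac3{1+\beta}-\frac3{2+\beta}-o(1)\ge\frac12-o(1)$. Moving a centre
to the mean of its cluster lowers the cost by the mass times the squared displacement,
here by at least $\delta/4-o(1)$. No other step raises the cost.
\end{proof}

\begin{lemma}\label{lem:regular}
For each $\eta>0$ there is $j_0$, depending only on $\eta$, with the following property.
If $k\ge j_0$ and $n$ is large, then under each of $T_k$ and $\Tb_{m,k}$, with
probability at least $1-\eta$, the tuple $M$ is regular and $z_1,z_2$ are among its
first $j_0$ entries.
\end{lemma}

\begin{proof}
Let $Q$ be $P$ or $P_m$. With probability $1-o(1)$ no point of $A\cup B$ occurs twice in
the sample. Since $m\delta\ge2k$, the inequalities of Chebyshev and Markov show that for
large $k$, with probability at least $1-\eta/2$, the measure $Q$ has at least $k$ atoms
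and
\[
Q(\{z_2\})\ge1/8,\qquad Q(\{z_1\})\ge\delta/2,\qquad J(\{z_2\},Q)\le C_\eta\delta,
\]
where $C_\eta=400/\eta$. For such $Q$ no centre is repeated. Until $z_2$ is chosen we have
$D(z_2,M_j)\ge1$ and $J(M_j,Q)\le2C_\eta+2D(z_2,M_j)^2$. So each draw chooses $z_2$ with
probability at least $1/(16C_\eta+16)$. After that $J(M_j,Q)\le C_\eta\delta$, so until
$z_1$ is chosen each draw chooses it with probability at least $1/(2C_\eta)$. The
lemma follows.
\end{proof}

We shall choose the parameters in two ways. In both, for $k\ge k_0$ and large $n$,
\begin{equation}\label{eq:sep}
\Tb_{m,k}(M\text{ regular},\,N\le\nu)\ge1-10^{-4},\qquad
T_k(M\text{ regular},\,N>\nu)\ge1-10^{-4}.
\end{equation}
By Lemma~\ref{lem:lloyd} and $0\le L_\ell\le100\delta$, this implies
\begin{equation}\label{eq:gap}
\int L_\ell\,d\Tb_{m,k}-\int L_\ell\,dT_k\ge\frac\delta4-200\cdot10^{-4}\delta-o(1)
\ge\frac\delta5 .
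\end{equation}
Note from \eqref{eq:dist} that once $z_1$ and $z_2$ are centres, $D^2$ equals $25$ on the
unchosen points of $A$ and $Y$ on the unchosen points of $B$.

\paragraph{First choice: the sample is depleted.}
Take
\[
\beta=1,\qquad Y=50,\qquad
\delta=\min\Big\{\frac14,\frac{k^{3/2}}{\kappa_1m}\Big\},\qquad
\nu=\Big\lfloor\frac{2k}3-\frac{\kappa_1\sqrt k}{54}\Big\rfloor .
\]
The absolute constants $\kappa$ (introduced below), $\kappa_1$ and $k_0$ are chosen
large, in this order. Then $u=m\delta$ satisfies $2k\le u\le k^{3/2}/\kappa_1$. Write
$O_*(s)$ for a random quantity that is at most $Cs$ in absolute value outside an event
of probability $10^{-6}$, where $C$ depends on neither $\kappa$ nor $\kappa_1$. We apply
Lemma~\ref{lem:regular} with $\eta=10^{-6}$.

In the population run, every draw after $z_1$ and $z_2$ have been chosen falls in $B$
with conditional probability $2/3+o(1)$. By Chebyshev's inequality,
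\begin{equation}\label{eq:Npop}
N=2k/3+O_*(\sqrt k).
\end{equation}

In the sample run, consider the moment when both $z_1$ and $z_2$ have been chosen. The
numbers $n_A$ and $n_B$ of unchosen sample points in $A$ and in $B$ are then
$u+O_*(\sqrt u)$, and with probability $1-o(1)$ these points are distinct. From then on
they are drawn in the order of independent exponential clocks, with rate $1$ in $A$ and
rate $2$ in $B$. For $k\ge\kappa^2$ define $y\in(0,1)$ by
\[
u(3y-y^2)=k+\kappa\sqrt k,\qquad\text{so that}\quad k/3\le uy\le k .
\]
The numbers of clocks that have rung by time $-\ln(1-y)$ are binomial, with parameters
$(n_A,y)$ and $(n_B,2y-y^2)$. Since $y\sqrt u\le\sqrt{uy}\le\sqrt k$, they equal
\[
uy+O_*(\sqrt k)\qquad\text{and}\qquad u(2y-y^2)+O_*(\sqrt k).
\]
If $\kappa$ is large, their sum is at least $k$ outside the exceptional events, so the
seeding has finished by that time. Therefore
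\begin{align*}
N&\le j_0+u(2y-y^2)+O_*(\sqrt k)
=\tfrac23(k+\kappa\sqrt k)-\tfrac13uy^2+O_*(\sqrt k).
\end{align*}
Here $uy^2/3\ge k^2/(27u)\ge\kappa_1\sqrt k/27$. Together with \eqref{eq:Npop}, this gives
\eqref{eq:sep} for large $\kappa_1$.

Measuring distances from $z_2$ shows that
$\sigma_p^2\le54(3\delta)^{2/p}\le162\,\delta^{2/p}$. So the gap \eqref{eq:gap} is at least
$c\,\sigma_p^2\min\{1,(k^{3/2}/m)^{1-2/p}\}$.

\paragraph{Second choice: the sample misses distant points.}
Take
\[
\delta=1/4,\qquad\beta=10^{-4}/m,\qquad Y=\kappa_2m/k,\qquad\nu=0,
\]
with a large absolute constant $\kappa_2$. Then $m\delta\ge2k$, and
$\beta Y=10^{-4}\kappa_2/k\le50$ for $k\ge k_0$. The sample meets $B$ with probability at
most $10^{-4}/4$. In the population run, once $z_1$ and $z_2$ are centres and as long as
no point of $B$ is, each draw falls in $B$ with probability at least
$\beta Y/(25+\beta Y)\ge\beta Y/75$. The probability that $k/2$ or more such draws all
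miss $B$ is at most $\exp(-10^{-4}\kappa_2/150)$. With Lemma~\ref{lem:regular} this gives
\eqref{eq:sep} for large $\kappa_2$.

Measuring from $z_2$ again, we get
$\sigma_p^2\le41+Y(\beta\delta)^{2/p}\le41+\kappa_2m^{1-2/p}/k$. So the gap
\eqref{eq:gap} is at least $c\,\sigma_p^2\min\{1,k/m^{1-2/p}\}$. The better of the two
choices proves the first part of Theorem~\ref{th:lower}.

\paragraph{Small $k$.}
Let $2\le k\le m$ and $\delta=(k-1)/(8m)$. Let $P^\circ$ put mass $1-\delta$ at the origin
and spread mass $\delta$ evenly over $2k$ orthonormal vectors. Then
$\sigma_p^2\le\delta^{2/p}$. With probability $(1-\delta)^m\ge e^{-k/4}$ the whole sample
lies at the origin, and then $M=(0,\dots,0)$. This tuple has population cost $\delta$ and
$T_k$-probability zero. Hence $\Delta_{m,k}(P^\circ)\ge e^{-k/4}\delta$, which is at least
$c\,\sigma_p^2r_p(k,m)$ when $k<k_0$. Together with \eqref{eq:Delta}, the first part and
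Theorem~\ref{th:upper}, this completes the proof of Theorem~\ref{th:lower}.\qed

\subsection{The cost measured on the sample}\label{sec:insample}

\begin{proof}[Proof of Theorem~\ref{th:insample}]
Both $\E\Phi_k(P_m)$ and $\Phi_k(P)$ lie in $[0,4\sigma_2^2]$, and
$\Phi_k(P_m)\le4\sigma_\infty^2$. So we may assume $k<m$. We view seeding as drawing
indices. Given the same earlier draws, a draw from the full sample conditioned not to
be $i$ has the law of a draw from the sample without $i$.

\emph{The mean.} By this remark we can couple a run $M$ on the full sample with a run
$M'$ on $X_1,\dots,X_{m-1}$, so that $M=M'$ unless the first run draws the index $m$. By
symmetry that event has probability at most $k/m$, and on it $D(X_m,M)=0$. Also
$\E\Phi_k(P_m)=\E D(X_m,M)^2$ by symmetry, and $M'$ is independent of $X_m$. The
$L^{p/2}$ norm of $D(X_m,M')^2$ is at most $4\sigma_p^2$. H\"older's inequality now gives
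\begin{equation}\label{eq:loo}
0\le\int J(M,P)\,\Tb_{m-1,k}(dM)-\E\,\Phi_k(P_m)\le4\sigma_p^2(k/m)^{1-2/p}.
\end{equation}
The first claim follows from Theorem~\ref{th:upper}, since
$r_p(k,m-1)\le2r_p(k,m)$ and $(k/m)^{1-2/p}\le r_p(k,m)$.

\emph{The variance.} The support has diameter at most $2\sigma_\infty$. Rescale so that
its diameter is at most $1$. Fix the sample, and let $\E'$ denote expectation over the
run on the full sample. Put $D(\cdot,M_0)=1$ and
\[
S_j=\sum_{i=1}^mD(X_i,M_j)^2,\qquad f=\frac{(S_k-2k)_+}m,\qquad G=\E'f .
\]
Then $0\le\Phi_k(P_m)-G\le2k/m$. Let $G_i'$ be the mean of the same $f$ when the seeding is
run without the index $i$. Let $G_i$ be obtained from $G_i'$ by also omitting the $i$-th
term of $S_k$. Then $G_i$ does not depend on $X_i$, and $|G_i-G_i'|\le1/m$.

For $0\le j<k$ let $I_{ji}$ be the indicator that $S_j>2k$ and draw number $j+1$ is the
index $i$. Let $p_{ji}$ be its mean given the first $j$ draws. Then $p_{ji}S_j\le1$ and
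$p_{ji}\le1/(2k)$. For each $i$ the products
\[
\lambda_{ji}=\prod_{l=0}^{j-1}\frac{1-I_{li}}{1-p_{li}}\qquad(0\le j\le k)
\]
form a martingale, and $\lambda_{ji}/(1-p_{ji})\le(1-\frac1{2k})^{-k}\le2$ for $j<k$. On
sequences of draws with $f>0$ all the $S_j$ exceed $2k$. There $\lambda_{ki}$ is the
likelihood ratio of the run without $i$ to the full run, so $G_i'=\E'[f\lambda_{ki}]$.

Let $V_j$ be the mean of $f$ given the first $j$ draws, and put $U_j=V_{j+1}-V_j$.
Orthogonality of martingale increments gives
\[
|G_i'-G|=\Big|\sum_j\E'\Big[U_j\frac{\lambda_{ji}(p_{ji}-I_{ji})}{1-p_{ji}}\Big]\Big|
\le2\sum_j\E'\big[|U_j|I_{ji}\big],
\]
where the terms with $p_{ji}$ in the numerator vanish because $U_j$ has conditional mean
zero. Put $\bar S_j=\max(S_j,1)$. We have $\sum_j\E'[I_{ji}\bar S_j]\le k$ and
$\sum_iI_{ji}\le1$. So by Cauchy--Schwarz,
\[
\sum_i(G_i'-G)^2\le4k\sum_j\E'\frac{U_j^2}{\bar S_j}
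=4k\sum_j\E'\frac{V_{j+1}^2-V_j^2}{\bar S_j}
\le4k\,\E'\frac{f^2}{\bar S_k}\le\frac{4k}m .
\]
In the third step we used $\bar S_{j+1}\le\bar S_j$ to telescope the sum. The Efron--Stein
inequality \cite[Theorem~3.1]{BLM13} states that $\Var G\le\sum_i\E(G-G_i)^2$ whenever
each $G_i$ is a function of the sample without $X_i$. Hence $\Var G\le8k/m+2/m$, and
$\Var\Phi_k(P_m)\le2\Var G+2(2k/m)^2\le Ck/m$.
\end{proof}

The power of $m$ in the bound on the mean is optimal. Take $P^\circ$ from
Section~\ref{sec:lower}. At least $k$ of its unit vectors are not chosen, so
$\Phi_k(P^\circ)\ge\delta/2$. Let $N_0$ be the number of sample points away from the
origin. Then $\Phi_k(P^\circ_m)=0$ if $N_0<k$, and always
$\Phi_k(P^\circ_m)\le\Phi_1(P^\circ_m)\le2N_0/m$. Thus
\[
\E\,\Phi_k(P^\circ_m)\le\frac{2\,\E[N_0(N_0-1)]}{m(k-1)}\le\frac\delta4,
\]
and the bias is at least $\delta/4\ge c\,\sigma_p^2(k/m)^{1-2/p}$.

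The approximation guarantee of Theorem~\ref{th:old} improves as well. Write
$J_{opt}(Q)=\inf_{M\in\X^k}J(M,Q)$, and let $\rho_k$ be any factor such that
$\Phi_k(Q)\le\rho_kJ_{opt}(Q)$ for all empirical distributions $Q$. In Euclidean spaces
one may take $\rho_k=5(\ln k+2)$ \cite{MRS20}, or the factor of \cite{Red26}. Since
$\E J_{opt}(P_m)\le J_{opt}(P)$, Theorem~\ref{th:as} and Fatou's lemma give
$\Phi_k(P)\le\rho_kJ_{opt}(P)$ under a second moment alone. Moreover \eqref{eq:loo}
gives, for $m\ge k$,
\begin{equation}\label{eq:approx}
\int J(M,P)\,\Tb_{m,k}(dM)\le\rho_kJ_{opt}(P)+4\sigma_p^2(k/m)^{1-2/p}.
\end{equation}

\section{Conclusions}

The seeding of $k$-means++ is strongly consistent whenever its population version is
defined, and uniformly in the number of centres. When the seeds come from a sample and
Lloyd iterations are then run on the population, the worst change in the expected final
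cost has the exact order $\sigma_p^2r_p(k,m)$, for $k\ge k_0$ and $m\ge8k$. For bounded
data two sample sizes therefore matter. By \eqref{eq:approx}, $m\gg k$ points preserve
the approximation guarantee up to a small additive error. To be sure of preserving the
expected cost that the algorithm actually reaches, $m\gg k^{3/2}$ points are necessary
and sufficient.

Some questions remain open. Our lower bound uses high dimension, so better rates may hold
in a fixed dimension. It also uses two Lloyd iterations. For the seeding cost alone we
have shown that the worst bias lies between $c\,\sigma_p^2(k/m)^{1-2/p}$ and
$C\sigma_p^2r_p(k,m)$, which fixes the power of $m$ but not that of $k$. Finally, we have
not treated Lloyd iterations that are themselves run on the sample.

\end{document}
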